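\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Query Release in Additive Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the optimal error of $(0,\delta)$-differential privacy for every workload of linear queries, every error norm and every dataset size. For $n$ records and $k=\lfloor\delta n\rfloor$, the optimal error is $1/\delta$ times the largest discrepancy of $k$ records. This holds within a factor $O(\log^4 2k)$ in general, and within a constant factor when the discrepancy grows polynomially. The factors do not depend on the number of queries or on the size of the data universe, and both may be infinite. One mechanism attains the bound for all universes, without being given a sensitivity bound. It exposes a random $\delta/2$ fraction of the records and then runs a purely differentially private algorithm. We obtain tight rates for halfspace counting over $\R^d$ and for arbitrary counting queries. For Euclidean error, we show that Gaussian noise combined with subsampling is optimal within a universal constant for every workload.
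\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \citep{DMNS06} asks that the distribution of a released statistic change little when one record is added to the dataset. In its $(\e,\delta)$ form \citep{DKMMN06}, the probability of an event may change by a factor $e^\e$ and an additive term $\delta$. The case $\delta=0$ is called pure differential privacy. The case $\e=0$, additive differential privacy, bounds the total variation distance between the two output distributions. It has also been studied in statistics \citep{BD14}, in adaptive data analysis \citep{BNSSSU16} and in machine unlearning \citep{UMRRA21}.

\citet{GV16} showed that uniform noise is nearly optimal for an integer-valued query under additive privacy, and \citet{BW18} calibrated Gaussian noise to this guarantee. \citet{GDGK19} proposed to characterize the privacy--utility trade-off of additive privacy, as a step towards the general $(\e,\delta)$ trade-off. For one real-valued query they found the best symmetric decreasing noise. It is uniform apart from a possible atom at zero, and its magnitude is of order $\Delta/\delta$ for sensitivity $\Delta$ and small $\delta$. This leaves open what can be achieved for many queries, and by mechanisms that do more than add independent noise.

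For many linear queries, the geometric study of optimal error began with \citet{HT10}. \citet{MN12} showed that hereditary discrepancy, up to a logarithmic loss, is a lower bound on the error, because smaller error permits a reconstruction attack \citep{DN03}. On sufficiently large datasets, correlated Gaussian noise is nearly optimal \citep{NTZ13,ENU20}. For Euclidean error, \citet{NTZ13} and \citet{Nik15} gave nearly optimal mechanisms at every dataset size, with approximation factors that grow with the size of the universe. The universe size also enters the recent worst-case bound of \citet{Fit26} for pure privacy.

When $\delta$ is much smaller than $1/n$, discrepancy is only one of several obstacles. Packing arguments \citep{HT10} and tracing attacks \citep{BUV14} give much stronger lower bounds on large universes. Threshold queries have discrepancy one, and yet they cannot be answered over an infinite domain \citep{BNSV15}. We show that for additive privacy, discrepancy is essentially the only obstacle.

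\subsection{Our Contributions}

Identify each possible record with the vector of its contributions to the queries, and let $K$ be the set of these vectors. Let $\disc_k(K)$ be the least bound within which any $k$ vectors of $K$ can be balanced by signs, in the norm that measures the error. Let $V^*(K)$ be the least worst-case expected error of any $(0,\delta)$-differentially private mechanism on datasets of at most $n$ records. For $\delta\le 1/20$ and $k=\lfloor\delta n\rfloor\ge1$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
 c\,\frac{\disc_k(K)}{\delta}\;\le\;V^*(K)\;\le\;C\log^4(2k)\,\frac{\disc_k(K)}{\delta}
\end{equation}
with universal constants, in every normed space. The logarithmic factor disappears when the discrepancy grows polynomially (Theorem~\ref{thm:poly}). For example, the optimal maximum error for counting points in all halfspaces of $\R^d$, for fixed $d\ge2$, is $\Theta(k^{1/2-1/(2d)}/\delta)$. To our knowledge, no characterization free of the number of queries and the universe size was known, even for Euclidean error.

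The mechanism behind \eqref{eq:intro} does not need to know $K$. It draws a random sample of the records, and given that sample it is purely private. Thus, for linear queries and up to the factor in \eqref{eq:intro}, all that additive privacy offers beyond pure privacy is the permission to expose a few randomly chosen people.

For Euclidean error we determine $V^*(K)$ within a universal constant for every $K$ (Theorem~\ref{thm:euclid}). The mechanism splits each record linearly into two parts, adds Gaussian noise to one and subsamples the other.

Two limitations remain. The general mechanism is not computationally efficient. We also do not know the best power of the logarithm in \eqref{eq:intro}, although Section~\ref{sec:comparison} shows that it is at least one.

Several ingredients come from earlier work. Restricting the candidates of the exponential mechanism \citep{MT07} by means of a public sample is standard in learning \citep{BNS13,ABM19}, and \citet{DF20} used a random subsample in this way to obtain stability. \citet{BCMNUW20} used public data for query release, with bounds that depend on the VC and dual VC dimensions. Selecting a small synthetic dataset goes back to \citet{BLR08}, and iterating the exponential mechanism with robust scores appears in \citet{HKM22}. Our main new step is to clip every dual functional at a multiple of its range on the sample, and to bound all the resulting biases by the discrepancy of the sample. The lower bound avoids a logarithmic loss by using the link between total variation and vector balancing found by \citet{GFL26}.

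\subsection{Organization}

Section~\ref{sec:formulation} sets up the optimization problem. Section~\ref{sec:result} proves the lower bound and constructs the mechanism. Section~\ref{sec:application} derives tight rates and consequences for $(\e,\delta)$-differential privacy. Section~\ref{sec:comparison} treats Euclidean error and compares the optimum with the Gaussian mechanism.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Background on Differential Privacy}

Let $(E,\|\cdot\|)$ be a real normed space, possibly of infinite dimension. A dataset $D$ is a finite multiset of vectors in $E$, called records. Equal vectors count as different records. The query is
\[
 q(D)=\sum_{x\in D}x .
\]
For a family of counting queries with maximum error, $E$ is the space of bounded functions on the family, and a record is the $0/1$ vector that shows which queries count it. Two datasets are neighbors if one is obtained from the other by adding a record.

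\begin{definition}[\citealp{DKMMN06}]
A randomized mechanism $\M$ is $(\e,\delta)$-differentially private if
$\Pr[\M(D)\in A]\le e^\e\Pr[\M(D')\in A]+\delta$
for all neighbors $D,D'$ and all Borel sets $A$.
\end{definition}

\subsection{The Additive Privacy Constraint}

Write $\TV$ for the total variation distance between the laws of two random elements. A mechanism is $(0,\delta)$-differentially private exactly when
\begin{equation}\label{eq:privacy}
 \TV(\M(D),\M(D'))\le\delta\qquad\text{for all neighbors }D,D'.
\end{equation}
Adding $t$ records then changes the output by at most $t\delta$ in total variation. Since $1-e^{-\e}\le\e$, every $(\e,\delta)$-private mechanism is $(0,\e+\delta)$-private.

\subsection{Utility Model}

The cost of $\M$ on $D$ is $V(\M,D)=\E\|\M(D)-q(D)\|$. We will compare it with the following quantity.

\begin{definition}[Discrepancy]
For a set or multiset $A$ in $E$ and an integer $s\ge1$,
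\[
 \disc_s(A)=\sup_{0\le r\le s}\ \sup_{x_1,\dots,x_r\in A}\ \min_{\chi\in\{\pm1\}^r}\Big\|\sum_{i=1}^r\chi_ix_i\Big\| .
\]
\end{definition}

Discrepancy is nondecreasing in $s$ and in $A$. It satisfies $\disc_{s+s'}(A)\le\disc_s(A)+\disc_{s'}(A)$ and $\disc_1(A)=\sup_{x\in A}\|x\|$.

\subsection{Optimization Problem}

For a bounded universe $K\subset E$, we study
\[
 V^*(K)=\inf_{\M}\ \sup_{D}\ V(\M,D).
\]
Here $D$ ranges over datasets of at most $n$ records from $K$, and $\M$ ranges over all mechanisms satisfying \eqref{eq:privacy} on these datasets. Throughout,
\[
 0<\delta\le\tfrac1{20},\qquad k=\lfloor\delta n\rfloor\ge1,
\]
so that $k\le\delta n<2k$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

\section{Main Result}\label{sec:result}

We prove the lower bound first (Theorem~\ref{thm:lower}) and then construct the mechanism (Theorem~\ref{thm:upper}). Theorem~\ref{thm:main} combines them.

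The first lemma extracts a bounded, nearly shift-invariant noise from an arbitrary mechanism.

\begin{lemma}\label{lem:noise}
Let $x_1,\dots,x_s\in K$ with $s\le k$, and let $\M$ be $(0,\delta)$-private with worst-case cost $V<\infty$. There are a number $t\ge1/(40\delta)$ and a finitely supported random vector $Z$ such that
\[
 \|Z\|\le20V,\qquad \TV(Z,Z+tx_i)\le\tfrac13\quad(1\le i\le s).
\]
\end{lemma}

\begin{proof}
For $a$ in the box $\{0,\dots,\lfloor1/\delta\rfloor\}^s$, let $D_a$ consist of $a_i$ copies of each $x_i$. Then $|D_a|\le k/\delta\le n$. Let $\M'$ run $\M$ and move its output to a nearest point of the finite set $\{q(D_a)\}$. This preserves privacy and at most doubles the error on each $D_a$. Draw $a$ uniformly from the box and put $Z_0=\M'(D_a)-q(D_a)$, so that $\E\|Z_0\|\le2V$.

Take $t=\lfloor1/(20\delta)\rfloor\ge1/(40\delta)$. Fix $i$, and let $a'$ be $a$ with $a_i$ increased by $t$. Then $Z_0-tx_i=\M'(D_a)-q(D_{a'})$. The point $a'$ lies outside the box with probability at most $t\delta$. When it lies inside, $\TV(\M'(D_a),\M'(D_{a'}))\le t\delta$. The map $a\mapsto a'$ is injective, so for every set $A$,
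\[
 \Pr[Z_0-tx_i\in A]\le\Pr[Z_0\in A]+2t\delta\le\Pr[Z_0\in A]+\tfrac1{10}.
\]
Let $Z$ be $Z_0$ conditioned on $\|Z_0\|\le20V$. Markov's inequality gives $\TV(Z,Z_0)\le1/10$. Hence $\TV(Z,Z+tx_i)\le3/10$.
\end{proof}

The next lemma is a discrete form of the principle of \citet{GFL26}. The statement and the splitting argument follow \citet{KL26}. We include the proof for completeness.

\begin{lemma}\label{lem:split}
Let $Z$ be a finitely supported random vector in a real vector space, and suppose that $\TV(Z,Z+6v_i)\le1/3$ for $1\le i\le s$. Then there are signs $\chi_i$ such that $\E Z+\sum_i\chi_iv_i$ lies in the convex hull of the support of $Z$.
\end{lemma}

\begin{proof}
We use induction on $s$, for all vector spaces at once. The case $s=0$ is clear. Let $P$ be the mass function of $Z$ and put $v=3v_s$. Define a distribution in one more dimension by
\[
 P'(x,0)=\tfrac12\max\{P(x+v),P(x-v)\},\qquad
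 P'(x,1)=\tfrac12\min\{P(x+v),P(x-v)\}.
\]
Its mean is $(\E Z,b)$, where $b=\frac12(1-\TV(Z,Z+2v))\ge\frac13$. Sorting two pairs of numbers does not increase their $\ell^1$ distance, so $P'$ satisfies the hypothesis for the vectors $(v_i,0)$ with $i<s$. By induction there are signs $\chi_1,\dots,\chi_{s-1}$ and a distribution $Q$ on the support of $P'$ with mean $(y,b)$, where $y=\E Z+\sum_{i<s}\chi_iv_i$. In particular, $Q$ gives mass $b$ to the points of the form $(x,1)$.

For a support point $(x,0)$, at least one of $x\pm v$ is in the support of $P$. Move its $Q$-mass there. For a support point $(x,1)$ both are, and its mass may be divided between them in any proportion. Thus the convex hull of the support of $P$ contains $y+\lambda v$ for all $\lambda$ in a closed subinterval of $[-1,1]$ of length $2b\ge2/3$. Such an interval contains $1/3$ or $-1/3$, which gives $\chi_s$.
\end{proof}

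\begin{theorem}\label{thm:lower}
For every bounded $K$, $V^*(K)\ge\disc_k(K)/(9600\,\delta)$.
\end{theorem}

\begin{proof}
Take any $x_1,\dots,x_s\in K$ with $s\le k$. Apply Lemma~\ref{lem:noise}, and then Lemma~\ref{lem:split} with $v_i=tx_i/6$. Both $\E Z$ and $\E Z+\sum_i\chi_iv_i$ have norm at most $20V$. Therefore $\|\sum_i\chi_ix_i\|\le240V/t\le9600\,\delta V$.
\end{proof}

We turn to the upper bound. Let $N=2^L$ be the least power of two with $N\ge16k$. Thus $L\ge4$, $N<32k$ and $8n\le N/\delta$. For $0\le j\le L$ put
\[
 s_j=2^{L-j},\qquad m_j=(j+1)^2s_j+L^3 .
\]
The error of our mechanism will be governed by the sum
\begin{equation}\label{eq:Lambda}
 \Lambda(A)=\sum_{j=0}^{L}(j+1)^3\disc_{s_j}(A).
\end{equation}
A \emph{sample} of $D$ keeps each record independently with probability $p=\delta/2$. Its expected size is at most $k$. Let $F$ be the unit ball of the dual space of $E$. For a sample $S$ and $f\in F$, write
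\[
 h_j=\disc_{s_j}(S),\qquad \theta_j=\frac{h_j}{s_j},\qquad
 \rho=\max_{x\in S}\|x\|,\qquad r(f)=\max_{x\in S}|f(x)|,
\]
all taken to be zero if $S$ is empty. Since $h_{j+1}\le h_j\le2h_{j+1}$ and $h_L=\rho$, we have
\begin{equation}\label{eq:theta}
 \theta_0\ge\rho/N,\qquad \theta_j\le\theta_{j+1}\le2\theta_j,\qquad \theta_L=\rho .
\end{equation}

The mechanism will build its answer from sparse integer combinations of sampled records. The next lemma shows that these approximate all real combinations. It uses the rounding method of \citet{LSV86} with control of the $\ell^1$ norm; see also \citet{RR22}.

\begin{lemma}\label{lem:round}
Suppose that $|S|\le N$. For every $a\in\R^S$ with $\|a\|_1\le s_j$, there is $z\in\Z^S$ with $\|z\|_1\le s_j$ and
\[
 \Big\|\sum_{x\in S}(a_x-z_x)x\Big\|\le e_j:=\sum_{\ell\ge1}2^{-\ell}h_{\max(j-\ell,0)} .
\]
\end{lemma}

\begin{proof}
Negating records does not change discrepancy, so we may assume $a\ge0$. There are finitely many possible $z$, so by continuity we may assume that the entries of $a$ are dyadic rationals.

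Suppose that $a\in2^{-\ell}\Z^S$ with $\ell\ge1$, and let $T$ be the set of records for which $2^\ell a_x$ is odd. Then $|T|\le\min(2^\ell s_j,N)$. Hence there are signs $\chi$ on $T$ with $\|\sum_{x\in T}\chi_xx\|\le h_{\max(j-\ell,0)}$. After negating them all if necessary, $\sum_{x\in T}\chi_x\le0$. The vector $a+2^{-\ell}\chi$ is nonnegative, belongs to $2^{-\ell+1}\Z^S$, and has no larger $\ell^1$ norm than $a$. Repeat until the vector is integral, and add the errors.
\end{proof}

Next we show that a functional which is small on the sample is large on few records. Fix $\gamma>0$. Say that $f$ gives a record $x$ the label $1$ if $f(x)\ge2\gamma$, and the label $0$ if $f(x)\le\gamma$. Otherwise it gives no label. A set of records is \emph{shattered} by $F'\subseteq F$ if each of its $0/1$ labelings is given by some $f\in F'$. If $F$ shatters $x_1,\dots,x_s$, then
\begin{equation}\label{eq:shatter}
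 \Big\|\sum_i\chi_ix_i\Big\|\ge\frac{s\gamma}{2}\qquad\text{for all }\chi\in\{\pm1\}^s .
\end{equation}
Indeed, let $f$ give the label $1$ where $\chi_i=1$ and the label $0$ elsewhere, and let $f'$ give the opposite labels. Then $g=(f-f')/2$ lies in $F$ and satisfies $\chi_ig(x_i)\ge\gamma/2$ for all $i$.

The following counting argument is due to \citet{AHHM21}.

\begin{lemma}\label{lem:count}
Let $U$ be a set of at most $N$ records, in which $F$ shatters no subset of size greater than $d$. There is a family $\cH$ of subsets of $U$ with the following properties. For each $f\in F$, some $H\in\cH$ contains all records that $f$ labels $1$ and none that it labels $0$. Moreover,
\[
 \log_2|\cH|\le j^2d+2(j+1)s_j\qquad\text{for every }0\le j\le L .
\]
\end{lemma}

\begin{proof}
The number of subsets of $U$ of size at most $b$ is at most
\begin{equation}\label{eq:binom}
 2^{jb}(1+2^{-j})^N\le2^{jb+2s_j}.
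\end{equation}
Let $\nu(F')$ count the subsets of $U$ shattered by $F'$. It is at least one if $F'$ is nonempty, and zero otherwise. For a record $x$, let $F'_0$ and $F'_1$ be the members of $F'$ that give $x$ the labels $0$ and $1$. A set shattered by either class avoids $x$. If both classes shatter it, then $F'$ shatters it with $x$ added. Hence $\nu(F'_0)+\nu(F'_1)\le\nu(F')$.

Given $f$, start with $F'=F$ and visit the records in a fixed order. At each record, guess the label whose class has the larger value of $\nu$, guessing $0$ in a tie. If $f$ gives the opposite label, mark the record, correct the guess, and replace $F'$ by the class with that label. Otherwise change nothing. Let $H$ be the set of records whose final guess is $1$, and let $\cH$ be the family of all sets obtained in this way.

The set $H$ agrees with every label given by $f$, and it is determined by the set of marked records. Each mark at least halves $\nu(F')$, and $f$ remains in $F'$. By \eqref{eq:binom} there are at most $jd+2s_j$ marks. A second application of \eqref{eq:binom} bounds $|\cH|$.
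\end{proof}

\begin{lemma}\label{lem:net}
Let $|D|\le n$ and $\gamma>0$. With probability at least $1-6/N^2$, a sample $S$ of $D$ has the following property. For every $j$ with $2\theta_j<\gamma$ and every $f\in F$ with $f\le\gamma$ on $S$,
\[
 |\{x\in D:f(x)\ge2\gamma\}|\le28\,m_j/\delta .
\]
This property is preserved when records of $D$ are added to $S$.
\end{lemma}

\begin{proof}
Enlarging $S$ only removes pairs $(j,f)$ from consideration, which proves the last assertion.

For the probability bound we use double sampling, as in \citet{HW87}. Assign each record independently to $S$ with probability $p$, to $S'$ with probability $p$, and otherwise to neither. Put $U=S\cup S'$. Let $\mathcal B$ be the event that some pair $(j,f)$ as in the statement has $f\ge2\gamma$ on at least $7m_j$ records of $U$.

Suppose that $S$ violates the property, and fix a violating pair. The records with $f\ge2\gamma$ lie outside $S$. Given $S$, the number of them in $S'$ is binomial with mean at least $14m_j\ge8$. By Chebyshev's inequality, it is at least $7m_j$ with probability at least $1/2$. It therefore suffices to prove $\Pr[\mathcal B]\le3/N^2$.

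Since $\E|U|\le2k$, the Chernoff bound gives $\Pr[|U|\ge12k]\le2^{-12k}\le N^{-2}$. Condition on a set $U$ of smaller size. Then $S$ is a uniformly random subset of $U$. Fix a largest shattered set $T\subseteq U$, put $d=|T|$, and take $\cH$ from Lemma~\ref{lem:count}. Each of the following statements fails with probability at most $N^{-2}$.
\begin{enumerate}
\item[(i)] $|S\cap T|>d/3-2L$. This follows from Markov's inequality, because $\E\,2^{-|S\cap T|}=(3/4)^d\le2^{-d/3}$.
\item[(ii)] Every $H\in\cH$ with $|H|\ge\log_2|\cH|+2L$ meets $S$. This is a union bound.
\end{enumerate}
Assume both, and suppose that $(j,f)$ witnesses $\mathcal B$. By \eqref{eq:shatter} and $2\theta_j<\gamma$, the shattered set $S\cap T$ has fewer than $s_j$ elements. So (i) gives $d<3s_j+6L$, and Lemma~\ref{lem:count} gives $\log_2|\cH|\le6m_j$. The set $H$ associated with $f$ misses $S$ and has at least $7m_j\ge\log_2|\cH|+2L$ elements. This contradicts (ii).
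\end{proof}

Now suppose that $\rho>0$, and let $D^-$ consist of the records of $D$ with norm at most $\rho$. Call $S$ \emph{good} if it has the property in Lemma~\ref{lem:net} for the dataset $D^-$ and for each of the $L$ values $\gamma=\rho/2,\rho/4,\dots,\rho/N$. Let $\clip(v,b)$ be the point of $[-b,b]$ nearest to $v$, and define
\[
 w_j(f)=\max\{r(f),\theta_j\},\qquad
 \hat q_j(f)=\sum_{x\in D^-}\clip\big(f(x),8w_j(f)\big).
\]
For fixed $S$, one record changes $\hat q_j(f)$ by at most $8w_j(f)$. The next lemma shows that the clipping causes little bias, for all $f$ at once.

\begin{lemma}\label{lem:clip}
If $S$ is good, then for all $0\le j\le L$ and all $f\in F$,
\[
 |\hat q_j(f)-f(q(D^-))|\le R_j:=\frac{450}{\delta}\sum_{i=j}^Lm_i\theta_i .
\]
\end{lemma}

\begin{proof}
The left side is at most the integral of $|\{x\in D^-:|f(x)|>v\}|$ over $8w_j(f)<v<\rho$. For such a $v$, let $i$ be the largest index with $8\theta_i<v$. By \eqref{eq:theta}, we have $j\le i<L$ and $v\le16\theta_i$.

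Choose $\gamma\in(v/4,v/2]$ of the form $2^{-a}\rho$ with $a$ an integer. Then $\gamma>2\theta_i\ge2\rho/N$ and $\gamma<\rho/2$, so $\gamma$ is one of the values in the definition of a good sample. Also $\gamma>r(f)$. Applying the property to $f$ and to $-f$ bounds the integrand by $56m_i/\delta$. The values of $v$ with a given index $i$ lie in an interval of length $8\theta_i$. Summing over $i$ proves the lemma.
\end{proof}

The mechanism is Algorithm~\ref{alg:main}. It uses the parameters
\[
 \e_j=\frac{\delta}{2(j+1)(j+2)},\qquad u_j=\frac{256(j+1)^3}{\delta},\qquad t_j=u_js_j ,
\]
and the tolerances
\begin{equation}\label{eq:tolerances}
 \alpha_0=R_0+\frac{h_0}{\delta},\qquad
 \beta_j=\alpha_j+u_je_j+R_j,\qquad
 \alpha_{j+1}=\beta_j+R_j+t_{j+1}\theta_j .
\end{equation}
The tolerances depend on the dataset only through $S$.

\begin{algorithm}[ht]
\caption{Sample, Clip and Refine}\label{alg:main}
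\begin{algorithmic}[1]
\State Draw a sample $S$ of $D$, keeping each record with probability $\delta/2$.
\State If $\rho=0$ or $|S|\ge N/2$, output $0$ and stop. Otherwise set $y_0=0$.
\For{$j=0,\dots,L-1$}
\State For each $z\in\Z^S$ with $\|z\|_1\le s_j$, form the candidate $y(z)=y_j+u_j\sum_{x\in S}z_xx$ and its score
\[
 \sigma_j(z)=\sup_{f\in F}\frac{\max\{\hat q_j(f)-f(y(z))-\beta_j,\ 0\}}{w_j(f)} .
\]
\State Draw $z$ with probability proportional to $\exp(-\e_j\sigma_j(z)/16)$, and set $y_{j+1}=y(z)$.
\EndFor
\State Output $y_L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\M$ be Algorithm~\ref{alg:main}. For every fixed $S$, the steps after the first are $(\delta/2,0)$-differentially private. The whole algorithm is $(0,\delta)$-differentially private, even if $S$ is published. For every dataset $D$ of at most $n$ vectors in $E$,
\[
 V(\M,D)\le\frac{C}{\delta}\,\E\,\Lambda(S).
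\]
\end{theorem}

\begin{proof}
\emph{Privacy.} Fix $S$. Each score is finite, and it changes by at most $8$ when a record is added to $D$. So each weight in round $j$ changes by a factor of at most $e^{\e_j/2}$, and each probability by a factor of at most $e^{\e_j}$. Since $\sum_j\e_j\le\delta/2$, the first assertion follows. The samples of two neighbors can be coupled to agree except with probability $\delta/2$. This gives \eqref{eq:privacy} for the pair consisting of $S$ and the output.

\emph{Progress in one round.} Suppose that $\rho>0$, that $|S|<N/2$, and that $S$ is good. Write $q^-=q(D^-)$. We claim that, except with probability $L/N^2$, for every $0\le j\le L$,
\begin{equation}\label{eq:invariant}
 f(q^--y_j)\le\alpha_j+t_j\,r(f)\qquad\text{for all }f\in F .
\end{equation}
For $j=0$, Lemma~\ref{lem:clip} gives $f(q^-)\le R_0+8n\theta_0+8n\,r(f)$. This implies \eqref{eq:invariant}, because $8n\le N/\delta\le t_0$.

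Assume \eqref{eq:invariant} for some $j<L$. The function $f\mapsto t_jr(f)$ is the support function of the compact convex set
\[
 \Big\{u_j\sum_{x\in S}a_xx:\ \|a\|_1\le s_j\Big\}.
\]
By the Hahn--Banach theorem, $q^--y_j$ is within distance $\alpha_j$ of this set. By Lemma~\ref{lem:round}, some candidate satisfies $\|q^--y(z)\|\le\alpha_j+u_je_j$. By Lemma~\ref{lem:clip}, that candidate has score zero.

Put $\omega=2^{-j-1}$. The number of candidates is at most
\[
 \omega^{-s_j}\sum_{z\in\Z^S}\omega^{\|z\|_1}\le2^{(j+1)s_j}(1+4\omega)^{N/2}\le\exp\big(2(j+1)s_j\big).
\]
Our parameters satisfy $\e_jt_{j+1}/16\ge4(j+1)s_j$, and $(j+1)s_j\ge L$. Hence the selected candidate has score greater than $t_{j+1}$ with probability at most $\exp(-2(j+1)s_j)\le N^{-2}$. If its score is at most $t_{j+1}$, Lemma~\ref{lem:clip} gives
\[
 f(q^--y_{j+1})\le R_j+\beta_j+t_{j+1}\big(\theta_j+r(f)\big).
\]
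This is \eqref{eq:invariant} for $j+1$, and the claim follows.

\emph{Total error on success.} Write $\Lambda=\Lambda(S)$. By \eqref{eq:tolerances} and \eqref{eq:invariant} for $j=L$,
\begin{equation}\label{eq:total}
 \|q^--y_L\|\le\alpha_L+t_L\rho\le\frac{h_0}{\delta}+u_Lh_L+\sum_{j<L}\big(u_{j+1}h_j+u_je_j+3R_j\big).
\end{equation}
The terms containing $h_0$, $h_L$ and $h_j$ add up to at most $C\Lambda/\delta$.

For the terms containing $e_j$, put $i=\max(j-\ell,0)$. Then $j+1\le(i+1)(\ell+1)$, and for fixed $\ell$ each $i$ arises from at most $\ell+1$ values of $j$. Therefore
\[
 \sum_j(j+1)^3e_j\le\sum_{\ell\ge1}2^{-\ell}(\ell+1)^4\Lambda\le C\Lambda .
\]
For the terms containing $R_j$, note that $\Lambda\ge(i+1)^4h_i/4$, because $h_i$ is nonincreasing in $i$. Also $L/(i+1)\le L-i+1$. Hence
\[
 \frac{\delta}{450}\sum_jR_j\le\sum_i(i+1)m_i\theta_i
 =\Lambda+\sum_i(i+1)L^32^{i-L}h_i
 \le\Lambda+4\Lambda\sum_i(L-i+1)^32^{i-L}\le C\Lambda .
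\]
So the right side of \eqref{eq:total} is at most $C\Lambda/\delta$.

\emph{Failure events.} Condition on a positive value of $\rho$. This fixes $D^-$. The set $S$ is now a sample of $D^-$ conditioned to contain a record of norm $\rho$. That condition and the event that $S$ is good are both increasing. By Harris's inequality, increasing events are positively correlated under a product measure. So Lemma~\ref{lem:net} shows that $S$ is good with conditional probability at least $1-6L/N^2$.

Conditioning further on the first sampled record of norm $\rho$, in a fixed order, shows that $|S|-1$ is stochastically dominated by a binomial variable of mean at most $k$. Thus $|S|\ge N/2$ has conditional probability at most $2^{-6k}\le1/N$. Altogether, the conditional probability of any failure is at most $1/N+7L/N^2\le3/N$.

In every case, the distance from the output to $q^-$ is at most $(n+\sum_jt_j)\rho\le CN\rho/\delta$. Since $\rho\le\Lambda(S)$, averaging gives
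\[
 \E\|\M(D)-q^-\|\le\frac C\delta\,\E\,\Lambda(S).
\]
When $\rho=0$, the output and $q^-$ are both zero, so this case contributes nothing.

\emph{Discarded records.} For a record $x$, let $A_x$ be the event that all other sampled records have norm less than $\|x\|$. It is independent of the event $x\in S$, and it holds whenever $\|x\|>\rho$. The events $A_x\cap\{x\in S\}$ are disjoint, and on each of them $\rho=\|x\|$. Therefore
\[
 \E\|q(D)-q^-\|\le\sum_{x\in D}\|x\|\Pr[A_x]\le\frac{\E\rho}{p}\le\frac2\delta\,\E\,\Lambda(S).
\]
Adding the last two displays completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every normed space $E$, every bounded $K\subset E$, every $0<\delta\le1/20$ and every $n\ge1/\delta$,
\[
 c\,\frac{\disc_k(K)}{\delta}\le V^*(K)\le C\,\frac{\Lambda(K)}{\delta}\le C\log^4(2k)\,\frac{\disc_k(K)}{\delta}.
\]
The upper bounds are attained by one mechanism, which does not depend on $K$.
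\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{thm:lower}. The second follows from Theorem~\ref{thm:upper}, since $\Lambda(S)\le\Lambda(K)$. For the third, $s_j<32k$ gives $\disc_{s_j}(K)\le32\disc_k(K)$, and $L<\log_2(32k)$.
\end{proof}

In particular, we may take $K$ to be the set of records that occur in the input. Algorithm~\ref{alg:main} is then within a factor $C\log^4(2k)$ of the best worst-case error available to a designer who is told that set in advance.

\section{Applications}\label{sec:application}

The sum \eqref{eq:Lambda} is dominated by its first terms when the discrepancy grows like a power of the number of records. In that case Theorem~\ref{thm:main} is tight.

\begin{theorem}\label{thm:poly}
Suppose that $a,\kappa>0$ and $\disc_s(K)\le a(s/k)^\kappa\disc_k(K)$ for all $1\le s\le k$. Then
\[
 V^*(K)=\Theta\Big(\frac{\disc_k(K)}{\delta}\Big),
\]
with constants that depend only on $a$ and $\kappa$.
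\end{theorem}

\begin{proof}
The terms of $\Lambda(K)$ with $j\le4$ add up to at most $C\disc_k(K)$. For $j\ge5$ we have $s_j\le2^{5-j}k$. The remaining terms therefore add up to at most $a\disc_k(K)\sum_{j\ge5}(j+1)^32^{-\kappa(j-5)}$, and this series converges.
\end{proof}

\begin{corollary}[Halfspace Counting]\label{cor:half}
Fix $d\ge2$. Let the records be arbitrary points of $\R^d$, and let the queries count the points in every halfspace. The optimal expected maximum error is
\[
 \Theta_d\Big(\frac{(\delta n)^{1/2-1/(2d)}}{\delta}\Big).
\]
\end{corollary}

\begin{proof}
The largest discrepancy of $s$ points with respect to halfspaces is $\Theta_d(s^{1/2-1/(2d)})$. The lower bound is due to \citet{Ale90} and the upper bound to \citet{Mat95}. Apply Theorem~\ref{thm:poly}.
\end{proof}

Here the locations of the points are private and range over a continuum. Halfspaces include thresholds on a line. So for small constant $\e$ and $\delta\le1/(50n^2)$, no $(\e,\delta)$-private mechanism has error $o(n)$ on this workload \citep{BNSV15}.

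\begin{corollary}[Arbitrary Counting Queries]\label{cor:spencer}
Let $K=\{0,1\}^m$ with the maximum norm, and suppose that $\log_2m\le k\le m$. Then
\[
 V^*(K)=\Theta\Big(\frac{\sqrt{k\log(2m/k)}}{\delta}\Big).
\]
\end{corollary}

\begin{proof}
By the theorem of \citet{Spe85}, $\disc_s(K)\le C\sqrt{s\log(2m/s)}$ for $s\le m$. This is tight up to a constant when $s\le m\le2^s$ \citep[see][Chapter~4]{Mat99}. For $s\le k$, we have $\log_2(2m/s)\le\log_2(2m/k)\,(1+\log_2(k/s))$. So Theorem~\ref{thm:poly} applies with $\kappa=1/4$ and a universal $a$.
\end{proof}

The next corollary relates additive privacy to the general $(\e,\delta)$ trade-off.

\begin{corollary}[Pure Privacy with a Public Sample]\label{cor:pure}
Let $\e+\delta\le1/20$ and $k'=\lfloor(\e+\delta)n\rfloor\ge1$; here $\delta n$ may be less than one. Suppose that a sample of rate $(\e+\delta)/2$ is public. Then, in every norm, there is an algorithm that is $((\e+\delta)/2,0)$-private given the sample, and whose worst-case error on every bounded universe is at most $C\log^4(2k')$ times that of any $(\e,\delta)$-private mechanism.
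\end{corollary}

\begin{proof}
An $(\e,\delta)$-private mechanism is $(0,\e+\delta)$-private. Apply Theorems~\ref{thm:upper} and~\ref{thm:main} with $\e+\delta$ in place of $\delta$.
\end{proof}

By the same implication, the bounds in Theorems~\ref{thm:main} and~\ref{thm:poly} hold for $(\e,\delta)$-differential privacy whenever $\e\le\delta\le1/40$, with other constants.

\section{Comparison to Gaussian Mechanism}\label{sec:comparison}

For Euclidean error, the Gaussian mechanism becomes optimal within a constant once it is combined with subsampling. Let $K\subset\R^d$ be bounded. Write $\|\cdot\|_*$ for the sum of the singular values of a matrix, and define
\[
 \tau_k(K)=\frac1{\sqrt k}\ \sup_{x_1,\dots,x_k\in K}\big\|[x_1\ \cdots\ x_k]\big\|_* ,
\]
where the columns may repeat.

\begin{theorem}\label{thm:euclid}
In the Euclidean norm,
\[
 \frac{\tau_k(K)}{2000\,\delta}\le V^*(K)\le\frac{5\,\tau_k(K)}{\delta}.
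\]
The upper bound is attained by an unbiased mechanism, and it holds for the root mean squared error as well.
\end{theorem}

The lower bound adapts the covariance argument used by \citet{ENU20}. The upper bound follows \citet{NTZ13} and \citet{Nik15} in treating long and short directions separately. It handles the short directions by sampling, where they use a projection step.

\begin{proof}
\emph{Lower bound.} Take $x_1,\dots,x_k\in K$, and take $Z$ and $t$ from Lemma~\ref{lem:noise}. Fix a direction $\xi$ and put $b=t|\langle x_i,\xi\rangle|$. Testing the shift bound on a half-line, as in Theorem~1 of \citet{GDGK19}, gives
\[
 \Pr[-b/2\le\langle Z,\xi\rangle<b/2]\le\tfrac13 .
\]
Thus $\E\langle Z,\xi\rangle^2\ge b^2/6$. In other words, $\Sigma=\E ZZ^\top$ satisfies $t^2x_ix_i^\top\preceq6\Sigma$. So $x_i=\Sigma^{1/2}g_i$ for a vector $g_i$ with $\|g_i\|^2\le6/t^2$. The Cauchy--Schwarz inequality for matrices gives
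\[
 \big\|[x_1\ \cdots\ x_k]\big\|_*\le\sqrt{\tr\Sigma}\cdot\frac{\sqrt{6k}}{t}\le20V\cdot40\delta\sqrt{6k}\le2000\,\delta V\sqrt k .
\]

\emph{Choice of the covariance.} We may assume that $K$ is closed and that $\tau=\tau_k(K)>0$. Put $\eta=\tau/k$. Let $W$ maximize the concave function $\tr(W+\eta^2I)^{1/2}$ over the convex hull of $\{xx^\top:x\in K\}$. Set
\[
 B=(W+\eta^2I)^{-1/2},\qquad T=\tr(BW).
\]
First-order optimality and $B\preceq I/\eta$ give, for all $x\in K$,
\begin{equation}\label{eq:kkt}
 x^\top Bx\le T,\qquad \|Bx\|^2\le T/\eta .
\end{equation}

We claim that $T\le3\tau$. Draw $x_1,\dots,x_k$ independently from a distribution on $K$ with second moment matrix $W$. Put $X=k^{-1/2}[x_1\ \cdots\ x_k]$ and $G=BXX^\top B$. For $\lambda>0$, the matrix $2\lambda(I+\lambda^2G)^{-1}BX$ has operator norm at most one. Pairing it with $X$ gives
\[
 \tau\ge\|X\|_*\ge2\lambda\tr\big(B^{-1}(I+\lambda^2G)^{-1}G\big)\ge2\lambda\tr\big(B^{-1}(G-\lambda^2G^2)\big).
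\]
We have $\E G=BWB\preceq I$ and $\tr(B^{-1}\E G)=T$. By independence and \eqref{eq:kkt},
\[
 \E G^2\preceq(\E G)^2+\frac{T}{k\eta}\,\E G\preceq\Big(1+\frac T\tau\Big)\E G .
\]
Take expectations with $\lambda^{-2}=2(1+T/\tau)$. This gives $\tau\ge\lambda T$, that is, $T^2\le2\tau^2+2\tau T$. The claim follows.

\emph{The mechanism.} Put $A=T(B^{-1}-\eta I)\succeq0$, and let $g$ be a standard Gaussian vector. For a sample $S$ of rate $p=\delta/2$, output
\[
 \sum_{x\in D}(I-\eta B)x\;+\;\frac1\delta A^{1/2}g\;+\;\frac1p\sum_{x\in S}\eta Bx .
\]
This is an unbiased estimate of $q(D)$.

A record contributes $(I-\eta B)x=A^{1/2}v$ to the first sum, where $v=A^{1/2}Bx/T$. By \eqref{eq:kkt}, $\|v\|^2\le x^\top Bx/T\le1$. Unless the added record is sampled, the outputs on two neighbors therefore differ by a shift of $g$ of length at most $\delta$. Their total variation distance is at most $p+\delta/\sqrt{2\pi}\le\delta$.

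Finally, $\sqrt{w+\eta^2}-\eta\le w/\sqrt{w+\eta^2}$ for $w\ge0$, so $\tr A\le T^2$. By \eqref{eq:kkt} and $n<2k/\delta$, the mean squared error is at most
\[
 \frac{T^2}{\delta^2}+\frac np\,\eta T\le\frac{9\tau^2+12\tau^2}{\delta^2}\le\Big(\frac{5\tau}{\delta}\Big)^2 .\qedhere
\]
\end{proof}

Theorem~\ref{thm:euclid} also shows that some logarithmic factor is necessary in Theorem~\ref{thm:main}. Consider threshold queries on the line with maximum error. Alternating signs give $\disc_k=1$. Restricting to $k$ points and $k$ thresholds gives the triangular all-ones matrix. Its singular values are $1/\big(2\sin\frac{(2i-1)\pi}{4k+2}\big)$ for $1\le i\le k$, and their sum is at least $ck\log(2k)$. The maximum norm on $\R^k$ is at least $k^{-1/2}$ times the Euclidean norm. Hence
\begin{equation}\label{eq:thresholds}
 c\,\frac{\log(2k)}{\delta}\le V^*(\text{thresholds})\le C\,\frac{\log^4(2k)}{\delta}.
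\end{equation}

Now consider a mechanism that adds noise with a fixed distribution, independent of the data. Neither its privacy nor its error depends on $n$, so it obeys our lower bounds for every $k$. By \eqref{eq:thresholds}, every such mechanism has infinite expected error for thresholds on the line, and therefore also for halfspaces. Table~\ref{tab:compare} compares the optimum with the standard guarantees of Gaussian noise and of subsampling. Its first row follows from Theorem~\ref{thm:euclid}: for the unit ball, $\tau_k=\Theta(\sqrt{\min(d,k)})$, attained up to a constant by repeating $\min(d,k)$ orthonormal vectors equally often.

\begin{table}[ht]
\centering
\caption{Order of the expected error, in units of $1/\delta$, with $k=\lfloor\delta n\rfloor$.}\label{tab:compare}
\medskip
\begin{tabular}{l|c|c|c}
Workload & Gaussian & Subsampling & Optimal\\ \hline
Unit ball of $\R^d$, Euclidean error & $\sqrt d$ & $\sqrt k$ & $\sqrt{\min(d,k)}$\\
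$m$ counting queries, $\log_2m\le k\le m$ & $\sqrt{m\log 2m}$ & $\sqrt{k\log 2m}$ & $\sqrt{k\log(2m/k)}$\\
Halfspaces in $\R^d$, fixed $d\ge2$ & $\infty$ & $\sqrt k$ & $k^{1/2-1/(2d)}$\\
Thresholds on $\R$ & $\infty$ & $\sqrt k$ & between $\log 2k$ and $\log^4 2k$
\end{tabular}
\end{table}

\end{document}
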